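# Delayed Conditional Copies and Their Application to Heterogeneous Regenerating Codes with $k=d=n-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tian computed an outer bound for $(6,5,5)$ exact-repair regenerating codes, and Tian later determined the $(n,n-1,n-1)$ tradeoff for every $n$. These tradeoffs concern identical nodes. We extend the converse to unequal nodes by releasing conditional copies of the stored contents with node-dependent delays. For $k=d=n-1$, we prove that layered codes are optimal among all codes in three settings: two node types with type-dependent storage and link budgets; arbitrary storage budgets with one total repair budget; and individual storage and download budgets that satisfy a balance condition. Without the balance condition, we determine the capacity in the last setting exactly for linear codes, and within $(2+\ln n)$ times the largest storage budget for all codes.

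## I. Introduction

A regenerating code stores a file on $n$ nodes so that any $k$ nodes recover it and any $d$ nodes can repair another. The tradeoff between storage and repair bandwidth is known under functional repair [1]. Under exact repair it is different in general [2], and converse bounds have been much harder to find.

For $k=d=n-1$, the entropy linear program settled $n=4$ and $n=5$ [2], [3]. Chen and Tian [4] searched over small sets of information inequalities and obtained all but one segment for $n=6$. Tian then completed $n=6,7$ [5], and proved in [6] that the layered codes of [7] are optimal for every $n$. This had been known for linear codes [8], [9]. The linear tradeoff has since been found for all $(n,k,d)$ [10].

For identical nodes, the problem of [4] is therefore closed. The inequality of [6], however, gives all nodes the same coefficient, whereas unequal nodes may prefer different segments of the tradeoff. Unequal nodes, racks and flexible downloads have been studied under functional repair [11]–[13]. We are not aware of corresponding exact-repair characterizations for general $n$.

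In this work we modify the conditional-copy argument of [6], which builds on the ordered repair bound of [9] and the copy construction of [14]. In [6], all nodes release their copies in synchronous rounds. We give each node its own delay. This yields two families of inequalities, Theorems 1 and 2, each of which contains the tradeoff of [6] as a special case. They lead to the first two results below, and the third uses a linear-algebraic tool from [10].

- Layered codes are optimal among all codes when there are two node types, or when storage budgets are arbitrary and only the total repair bandwidth is constrained (Theorem 3).
- When every node has its own storage and download budgets, the file size is at most a sum of single-node terms. This bound is tight under a balance condition, and is always within $(2+\ln n)$ times the largest storage budget of the capacity (Theorem 4).
- For such individual budgets, layered codes are optimal among linear codes with no balance condition (Theorem 5).

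Some structure on the budgets is necessary. With unit storage and unit links on the edges of a graph, the capacity is the asymptotic guessing number of the graph, and layered codes are the fractional clique cover strategy. That strategy is not always optimal [15].

## II. The Exact-Repair Framework

Node $j\in[n]$ stores $W_j$, and node $i$ sends $S_{i,j}$ to repair node $j$. All random variables are finite, and
$$H(S_{i,j}|W_i)=0,\qquad H(W_j|\{S_{i,j}:i\ne j\})=0. \tag{1}$$
We call such a collection a *repair system*. Write $W=(W_1,\dots,W_n)$ and $W_{<j}=(W_1,\dots,W_{j-1})$. The file size and the redundancy are
$$B=H(W),\qquad R=\sum_jH(W_j)-B\ge0 .$$
By (1), any $n-1$ nodes recover the file. No linearity is assumed unless stated.

The basic example is a *parity group* on a set $T$ of nodes. It consists of $|T|-1$ independent symbols and their sum, one at each node of $T$. A node of $T$ is repaired by downloading the other $|T|-1$ symbols.

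The converse in [6] is the inequality
$$\binom{p+1}{2}B\le\binom p2\sum_jH(W_j)+\sum_{j<i}H(S_{i,j}), \tag{2}$$
for $1\le p\le n-1$ and any ordering of the nodes. Our proofs do not use (2).

## III. The Proposed Delayed-Copy Approach

We first construct the auxiliary random variables, and then specialize the delays in two ways.

### A. Copies with Delays

For each node $i$, fix a nondecreasing map $\lambda_i:\{0,1,\dots\}\to\{-1,0,1,\dots\}$ with $\lambda_i(s)<s$. At time $s$, node $i$ will release a variable $U_i(s)$. Define the *view* of node $i$ by
$$V_i(s)=(W_{<i},U_1(s),\dots,U_n(s)),\qquad s\ge0,$$
and let $V_i(-1)$ be constant. The released variable is a copy, over $W_i$, of the view at the earlier time $\lambda_i(s)$. Precisely, we require
$$\big(W_i,U_i(0),\dots,U_i(s)\big)\overset{d}{=}\big(W_i,V_i(\lambda_i(0)),\dots,V_i(\lambda_i(s))\big). \tag{3}$$

Such variables exist by induction on $s$. Since $\lambda_i(s)<s$, the law on the right of (3) is already defined. Draw $U_i(s)$ given $(W_i,U_i(0),\dots,U_i(s-1))$ from the corresponding conditional law, using fresh independent randomness.

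By construction, $U_i(0)$ is constant, $U_i(s)$ determines $U_i(s-1)$, and $V_i(s)$ determines $V_i(s-1)$. Given $W$, the $n$ sequences $U_i$ are independent, and the law of $U_i$ depends only on $W_i$.

For $s\ge-1$, set
$$h_i(s)=H(W_i|V_i(s)),\qquad m_{i,j}(s)=H(S_{i,j}|V_i(s)).$$
For $s\ge0$, set $G_j(s)=(U_i(s))_{i>j}$ and
$$\bar h_j(s)=H(W_j|W_{<j},G_j(s)),\qquad N_j(s)=\sum_{i>j}\big[h_i(\lambda_i(s))-h_i(s)\big].$$
We allow $j=0$ in $G_j$ and $N_j$, and put $\bar h_j(-1)=H(W_j)$ and $N_j(-1)=R$. The sequences $h_i$, $\bar h_j$ and $m_{i,j}$ are nonincreasing.

In a parity group, the nodes reveal their symbols one after another, starting from the last, and each waits for its own delay. In a collection of such groups, $N_j(s)$ counts those in which a node after $j$ is still waiting. The next lemma gives the properties of this picture that hold for every code.

**Lemma 1.** *For every $j\in[n]$ and $s\ge 0$:*

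*(a)* $\;h_j(s)\le\bar h_j(s)\le\sum_{i>j}\big[m_{i,j}(\lambda_i(s))-m_{i,j}(s)\big]$.

*(b)* $\;N_0(s)\le R$.

*(c) The sequence $D_j=N_j-\bar h_j$ is nonincreasing on $\{-1,0,1,\dots\}$.*

*Proof.* The first inequality in (a) holds because conditioning reduces entropy. By (1), $W_j$ is determined by $W_{<j}$ and $(S_{i,j})_{i>j}$. Hence
$$\begin{aligned}
\bar h_j(s)&=\sum_{i>j}I\big(W_j;S_{i,j}\,\big|\,W_{<j},G_j(s),(S_{l,j})_{j<l<i}\big)\\
&\le\sum_{i>j}\big[H(S_{i,j}|U_i(s))-H(S_{i,j}|V_i(s))\big].
\end{aligned}$$
Here we used that the conditioning variables include $U_i(s)$, and that they and $W_j$ are functions of $V_i(s)$. By (3), $H(S_{i,j}|U_i(s))=m_{i,j}(\lambda_i(s))$. This proves (a).

For (b) and (c), also allow $j=0$, with $D_0=N_0$ and $W_{<0}$ empty. If $i>j$, then $(U_l(s))_{l\le j}$ is independent of $(W,G_j(s))$ given $W_{<i}$. Thus $h_i(s)=H(W_i|W_{<i},G_j(s))$. The chain rule and (3) give
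$$D_j(s)=\sum_{i>j}H(W_i|U_i(s))-H(W|W_{<j},G_j(s)),\qquad s\ge0. \tag{4}$$
From time $s-1$ to time $s\ge1$, the last entropy in (4) falls by
$$\begin{aligned}
&I\big(W;G_j(s)\,\big|\,W_{<j},G_j(s-1)\big)\\
&\quad\le\sum_{i>j}\big[H(U_i(s)|U_i(s-1))-H(U_i(s)|U_i(s-1),W_i)\big],
\end{aligned}$$
by subadditivity and conditional independence. The right side is exactly the amount by which the sum in (4) falls. So $D_j$ is nonincreasing on $s\ge0$.

Finally, (4) gives $D_0(0)=R$, which proves (b). For $j\ge1$ it gives
$$D_j(0)=\sum_{i>j}H(W_i)-B+H(W_{<j})\le R-H(W_j)=D_j(-1).\qquad\blacksquare$$

### B. Constant Delays

Constant delays show that an inequality with product-form coefficients needs to be checked only on parity groups.

**Theorem 1.** *Let $a_j,b_j,c_j\ge0$ satisfy*
$$\sum_{j\in T}a_j+\sum_{j,i\in T,\ j<i}c_jb_i\ge|T|-1\qquad\text{for all }T\subseteq[n]. \tag{5}$$
*Then every repair system satisfies*
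$$B\le\sum_ja_jH(W_j)+\sum_{j<i}c_jb_iH(S_{i,j}). \tag{6}$$

Inequality (2) is the case $a_j=\frac{p-1}{p+1}$, $b_j=1$, $c_j=\frac{2}{p(p+1)}$.

*Proof.* Increasing $b_i$ preserves (5). By continuity, and after rescaling $b$ and $c$ inversely, we may assume that the $b_i$ are positive integers. Take $\lambda_i(s)=\max(s-b_i,-1)$. Summing Lemma 1(a) over $s$ and telescoping gives
$$\sum_{s\ge0}\bar h_j(s)\le\sum_{i>j}b_iH(S_{i,j}). \tag{7}$$
In particular $h_j$, $\bar h_j$, $N_j$ and $D_j$ are summable.

For a summable sequence $f$, and a sequence $P$ with bounded increments $\Delta P(s)=P(s+1)-P(s)$, define
$$\langle P,f\rangle=P(0)f(-1)+\sum_{s\ge0}\Delta P(s)f(s).$$
If $f$ is also nonincreasing, then $sf(s)\to0$, and summation by parts gives
$$\langle P,f\rangle=\sum_{s\ge0}P(s)[f(s-1)-f(s)].$$
For such $f$, the pairing is therefore monotone in $P$.

Put $y_j=1-a_j$, and for $0\le j\le n$ let
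$$P_j(s)=\max_{T\subseteq[j]}\Big\{\sum_{l\in T}(y_l-c_ls)-\sum_{l,i\in T,\ l<i}c_lb_i\Big\}.$$
Each $P_j$ is convex with bounded increments. We have $P_0=0$, and $P_n(0)\le1$ by (5). Separating the sets that contain $j$ gives
$$P_j(s)=\max\{P_{j-1}(s),\ y_j-c_js+P_{j-1}(s+b_j)\}.$$

Write $N_j=D_j+\bar h_j$, where both parts are nonincreasing by Lemma 1(c). Use the first term of the maximum on $D_j$ and the second on $\bar h_j$. With $E(s)=P_{j-1}(s+b_j)-P_{j-1}(s)$, this gives
$$\langle P_j,N_j\rangle\ge\langle P_{j-1},N_j\rangle+\langle E,\bar h_j\rangle+y_jH(W_j)-c_j\sum_{s\ge0}\bar h_j(s). \tag{8}$$
Convexity gives $\Delta E\ge0$. Also $\bar h_j\ge h_j$, with equality at $s=-1$. Therefore
$$\begin{aligned}
\langle E,\bar h_j\rangle\ge\langle E,h_j\rangle&=\sum_{s\ge0}\Delta P_{j-1}(s)\big[h_j(\lambda_j(s))-h_j(s)\big]\\
&=\langle P_{j-1},N_{j-1}\rangle-\langle P_{j-1},N_j\rangle .
\end{aligned}$$
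Substitute this and (7) into (8), and sum over $j$. Since $\langle P_0,N_0\rangle=0$ and $\langle P_n,N_n\rangle=P_n(0)R\le R$, we obtain
$$R\ge\sum_jy_jH(W_j)-\sum_{j<i}c_jb_iH(S_{i,j}).$$
This is (6). $\blacksquare$

### C. Time-Varying Delays

With delays that vary in time, each node can choose its own segment of the tradeoff.

**Theorem 2.** *For any positive integers $p_1,\dots,p_n$, every repair system satisfies*
$$B\le\sum_j\Big[\frac{p_j-1}{p_j+1}H(W_j)+\frac1{p_j(p_j+1)}\sum_{i\ne j}H(S_{i,j})\Big]. \tag{9}$$
*The same holds with $S_{j,i}$ in place of $S_{i,j}$.*

The passage from (2) to (9) parallels the passage from Turán's theorem to the Caro–Wei bound [16], where individual degrees replace the average degree.

*Proof.* Let $g_j=1/(p_j(p_j+1))$. For $Q\in[0,1]$, define
$$d_j(Q)=\min_{t\in\{1,2,\dots\}}\Big\{\frac Qt+(t-1)g_j\Big\},\qquad \tau_j(Q)=Q-d_j(Q).$$
Both functions are nonnegative and nondecreasing, and $d_j(0)=0$. At $Q=1$ the minimum is attained at $t=p_j$, so $d_j(1)=2/(p_j+1)$.

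The key property is
$$d_j(Q)-d_j(\tau_i(Q))\le g_i+g_j. \tag{10}$$
To see this, let $t$ attain the minimum in $d_j(\tau_i(Q))$. Using $t+1$ in $d_i(Q)$ gives $\tau_i(Q)/t\ge Q/(t+1)-g_i$. Using $t+1$ in $d_j(Q)$ then gives
$$d_j(\tau_i(Q))\ge\frac Q{t+1}-g_i+(t-1)g_j\ge d_j(Q)-g_i-g_j .$$

Since $d_i(Q)\ge\min(Q,g_i)$, only finitely many values can be reached from $1$ by composing the maps $\tau_i$. List them as $1=Q_0>Q_1>\dots>Q_L=0$. For $0\le r<L$, define $\sigma_i(r)>r$ by $Q_{\sigma_i(r)}=\tau_i(Q_r)$. Let $\lambda_i(s)$ be the largest $r$ with $\sigma_i(r)\le s$, or $-1$ if there is none. As $\sigma_i$ is nondecreasing, every sequence $f$ satisfies
$$f(\lambda_i(s))-f(s)=\sum_{r:\ 0\le r\le s<\sigma_i(r)}[f(r-1)-f(r)],\qquad 0\le s<L. \tag{11}$$
In what follows, $r$ and $s$ range from $0$ to $L-1$. Put $\delta_j(s)=d_j(Q_s)-d_j(Q_{s+1})\ge0$.

Multiply Lemma 1(b) by $Q_s-Q_{s+1}$ and sum over $s$. By (11) and summation by parts,
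$$\begin{aligned}
R&\ge\sum_j\sum_r d_j(Q_r)[h_j(r-1)-h_j(r)]\\
&=\sum_j\Big[d_j(1)H(W_j)-\sum_s\delta_j(s)h_j(s)\Big].
\end{aligned}$$
Next multiply Lemma 1(a) by $\delta_j(s)$ and sum over $s$. By (11) and (10),
$$\begin{aligned}
\sum_s\delta_j(s)h_j(s)&\le\sum_{i>j}\sum_r\big[d_j(Q_r)-d_j(\tau_i(Q_r))\big]\big[m_{i,j}(r-1)-m_{i,j}(r)\big]\\
&\le\sum_{i>j}(g_i+g_j)H(S_{i,j}).
\end{aligned}$$
Together these give
$$B\le\sum_j\frac{p_j-1}{p_j+1}H(W_j)+\sum_{j<i}(g_i+g_j)H(S_{i,j}). \tag{12}$$

Inequality (12) holds for every ordering of the nodes. Order them by independent exponential random variables of rates $g_j$. Then $j$ precedes $i$ with probability $g_j/(g_i+g_j)$, and the expectation of (12) is (9). The reversed random order gives the version with $S_{j,i}$. $\blacksquare$

## IV. An Application: The Storage-Repair Tradeoff with Unequal Nodes

### A. Capacity and Layered Codes

We impose upper bounds, called budgets, on the entropies $H(W_j)$ and $H(S_{i,j})$, or on sums of them. The *capacity* is the supremum of $B$ over all repair systems that meet the budgets. The unit of entropy may be chosen freely, which allows arbitrary block lengths.

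A *layered code* [7] places an independent parity group with symbols of size $w_T\ge0$ on each nonempty set $T$. Its file size is $\sum_T(|T|-1)w_T$. Node $j$ needs storage $\sum_{T\ni j}w_T$, and $S_{i,j}$ has size $\sum_{T\ni i,j}w_T$. Singleton groups represent unused storage, and irrational weights are approached from below.

We will use the following standard fact.

**(F)** *A vector in $[0,1]^n$ whose coordinates sum to an integer $t$ is a convex combination of indicator vectors of $t$-subsets.*

Indeed, a nonintegral point of this polytope has two fractional coordinates, and so is not a vertex.

### B. Two Node Types, and a Total Repair Budget

Suppose there are $n_1\ge1$ nodes of type 1 and $n_2\ge1$ nodes of type 2. A node of type $e$ stores at most $\alpha_e$, and sends at most $\beta_{ef}$ to repair a node of type $f$. Put $\beta_\times=\min(\beta_{12},\beta_{21})$.

**Theorem 3.** *(i) The capacity of the two-type system is the maximum of $\sum(r_1+r_2-1)\,\omega_{r_1r_2}$ over weights $\omega_{r_1r_2}\ge0$, indexed by $0\le r_e\le n_e$ with $(r_1,r_2)\neq(0,0)$, subject to*
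$$\sum r_e\,\omega_{r_1r_2}\le n_e\alpha_e,\qquad\sum\binom{r_e}2\omega_{r_1r_2}\le\binom{n_e}2\beta_{ee}\qquad(e=1,2),$$
$$\sum r_1r_2\,\omega_{r_1r_2}\le n_1n_2\beta_\times .$$

*(ii) Under arbitrary storage budgets $\alpha_1,\dots,\alpha_n$ and the single repair budget $\sum_{i\ne j}H(S_{i,j})\le\Gamma$, the capacity is the maximum of $\sum_T(|T|-1)w_T$ over $w\ge0$, subject to*
$$\sum_{T\ni j}w_T\le\alpha_j\quad(j\in[n]),\qquad\sum_T|T|(|T|-1)w_T\le\Gamma .$$

In particular, in (i) the faster of the two directions between the types gives no benefit.

*Proof.* (i) For achievability, spread $\omega_{r_1r_2}$ evenly over the sets with $r_e$ nodes of type $e$.

For the converse, take an optimal solution of the dual linear program. It consists of nonnegative numbers $A_1,A_2,g_{11},g_{22},g_{12}$ such that
$$A_1r_1+A_2r_2+g_{11}\binom{r_1}2+g_{22}\binom{r_2}2+g_{12}r_1r_2\ge r_1+r_2-1 \tag{13}$$
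for all admissible $(r_1,r_2)$. At an arbitrarily small cost in the dual objective, we may assume $g_{12}>0$.

By symmetry, assume $\beta_{21}\le\beta_{12}$, and list the nodes of type 1 first. Choose
$$(a_j,b_j,c_j)=\begin{cases}(A_1,\ g_{11},\ 1),&j\text{ of type 1},\\(A_2,\ g_{12},\ g_{22}/g_{12}),&j\text{ of type 2}.\end{cases}$$
For $j<i$, the product $c_jb_i$ is $g_{11}$, $g_{12}$ or $g_{22}$, according to the types. Thus (13) is (5). The only messages between types in (6) go from type 2 to type 1. The right side of (6) is therefore at most the dual objective, and strong duality completes the proof.

(ii) Achievability is immediate. An optimal dual solution consists of $a_j,g\ge0$ with
$$\sum_{j\in T}a_j+g|T|(|T|-1)\ge|T|-1\qquad\text{for all }T.$$
Apply Theorem 1 with $b_j=1$ and $c_j=2g$ to an ordering and to its reverse. The average of the two inequalities gives $B\le\sum_ja_j\alpha_j+g\Gamma$. $\blacksquare$

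### C. Individual Storage and Download Budgets

Now let each node have its own budgets $\alpha_j>0$ and $\gamma_j\ge0$:
$$H(W_j)\le\alpha_j,\qquad\sum_{i\ne j}H(S_{i,j})\le\gamma_j. \tag{14}$$
Write $\gamma_j/\alpha_j=p_j-1+\theta_j$, with an integer $p_j\ge1$ and $0\le\theta_j<1$. Define
$$x_{j,p_j}=(1-\theta_j)\alpha_j,\qquad x_{j,p_j+1}=\theta_j\alpha_j,$$
and $x_{j,t}=0$ for all other $t\ge 1$. Node $j$ uses both budgets exactly if it devotes storage $x_{j,t}$ to groups of size $t$. Put
$$\Phi=\sum_j\sum_t\Big(1-\frac1t\Big)x_{j,t}.$$

Call the budgets *balanced* if $t\,x_{j,t}\le\sum_ix_{i,t}$ for all $j$ and $t$. This holds, for example, if each pair $(\alpha_j,\gamma_j)$ is shared by at least $\lceil\gamma_j/\alpha_j\rceil+1$ nodes.

**Theorem 4.** *The capacity $C$ under (14) satisfies*
$$\Phi-(2+\ln n)\max_j\alpha_j\le C\le\Phi .$$
*If the budgets are balanced, then $C=\Phi$, and layered codes are optimal.*

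*Proof.* For $t\in\{p,p+1\}$ we have
$$\frac{p-1}{p+1}+\frac{t-1}{p(p+1)}=1-\frac1t.$$
Hence (9) and (14) give $C\le\Phi$.

Suppose the budgets are balanced, and let $\rho_t=\frac1t\sum_jx_{j,t}$. For each $t$ with $\rho_t>0$, apply (F) to $(x_{j,t}/\rho_t)_j$. This gives weights on $t$-subsets, of total $\rho_t$, that use storage $x_{j,t}$ at node $j$. The resulting layered code meets (14) and has file size $\sum_t(t-1)\rho_t=\Phi$.

For general budgets, fix $\xi\in[0,\max_j\alpha_j)$. Give node $j$ the level $p_j$ if $\xi<x_{j,p_j}$, and the level $p_j+1$ if $x_{j,p_j}\le\xi<\alpha_j$. Otherwise omit it. Sort the nodes by increasing level and form groups greedily: if the first remaining node has level $t$, group the first $t$ remaining nodes, or all of them if fewer remain. No node then lies in a group larger than its level.

Let the first levels of the groups be $t_1\le\dots\le t_q$. For $l<q$, group $l$ has $t_l\le n$ members, each of level at most $t_{l+1}$. The reciprocals of its levels therefore sum to at least
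$$t_l/t_{l+1}\ge1-\ln(t_{l+1}/t_l).$$
Summing over $l\le q-2$ shows that $q$ exceeds the sum of all reciprocal levels by at most $2+\ln n$.

Let $w_T$ be the measure of the set of $\xi$ for which $T$ is a group. This layered code meets (14). Its file size is the integral over $\xi$ of the number of grouped nodes minus $q$, which is at least $\Phi-(2+\ln n)\max_j\alpha_j$. $\blacksquare$

### D. Linear Codes Without the Balance Condition

**Theorem 5.** *For all budgets (14), the capacity of linear codes is the maximum of $\sum_T(|T|-1)w_T$ over $w\ge0$, subject to*
$$\sum_{T\ni j}w_T\le\alpha_j,\qquad\sum_{T\ni j}(|T|-1)w_T\le\gamma_j\qquad(j\in[n]).$$

The Vandermonde kernels below, and inequality (16), come from the proof of the deletion inequality in [10, Lemma 3]. We apply them to the code itself in order to extract a layered code.

*Proof.* Layered codes are linear, so only the converse needs proof. Let $\mathcal C\subseteq X_1\oplus\dots\oplus X_n$ be a linear code, where $X_j$ is the space of contents of node $j$. Let $\pi_j$ be the projection onto $X_j$. Extend the field if necessary, which changes no dimension, and choose distinct scalars $z_1,\dots,z_n$. Let $Z$ act on $X_i$ as multiplication by $z_i$. For $t\ge0$, define
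$$K_t=\{v:Z^lv\in\mathcal C\text{ for }0\le l<t\},\qquad\kappa_t=\dim K_t,\qquad u_j(t)=\dim\pi_jK_t .$$
Then $\kappa_0=\sum_ju_j(0)$ and $\kappa_1=B$. Also $K_n=0$. Indeed, by interpolation each component of a vector in $K_n$ is itself a codeword, and repair forces a codeword supported on one node to vanish.

For $1\le t\le n$, put $\rho_t=\kappa_{t-1}-2\kappa_t+\kappa_{t+1}$. We claim that
$$\sum_{t\ge1}u_j(t)\le\gamma_j, \tag{15}$$
$$\sum_ju_j(t)\ge\kappa_t+t(\kappa_t-\kappa_{t+1})=\sum_{s>t}s\rho_s, \tag{16}$$
$$0\le u_j(t-1)-u_j(t)\le\rho_t. \tag{17}$$

*Proof of (15).* Repair gives linear maps $L_i:X_i\to X_j$ with $v_j=\sum_{i\ne j}L_iv_i$ on $\mathcal C$. The space $M=\bigoplus_{i\ne j}\operatorname{im}L_i$ has dimension at most $\gamma_j$. Define $\Lambda_l:M\to X_j$ by
$$\Lambda_l(\mu)=\sum_{i\ne j}(z_i-z_j)^{-l}\mu_i,$$
and let $M_t=\bigcap_{1\le l<t}\ker\Lambda_l$, with $M_1=M$.

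For $v\in K_t$, set $\mu_i=(z_i-z_j)^tL_iv_i$. The repair identity for the codewords $(Z-z_j)^{t-l}v$, $1\le l\le t$, shows that $\mu\in M_t$ and $\Lambda_t\mu=v_j$. Hence $u_j(t)\le\dim M_t-\dim M_{t+1}$. Summing over $t$ gives (15).

*Proof of (16).* Let $J$ be a complement of $K_{t+1}$ in $K_t$. Consider the map
$$K_t\times J^t\to\bigoplus_j\pi_jK_t,\qquad(v^{(0)},\dots,v^{(t)})\mapsto\sum_lZ^lv^{(l)}.$$
Suppose a nonzero tuple lies in its kernel, and let $v^{(s)}$ be its last nonzero entry. Then $s\ge1$. Applying $Z^{t-s}$ to the sum shows that $Z^tv^{(s)}\in\mathcal C$. So $v^{(s)}\in J\cap K_{t+1}=0$, a contradiction. The map is therefore injective, which gives the inequality. The equality follows by telescoping.

*Proof of (17).* The first inequality holds because $K_t\subseteq K_{t-1}$. For $t\geq 1$ we have $K_{t+1}=\{v\in K_t:Zv\in K_t\}$. Thus $K_t+ZK_t$ has dimension $2\kappa_t-\kappa_{t+1}$, and so has codimension $\rho_t$ in $K_{t-1}$. Its projection to $X_j$ is $\pi_jK_t$, which gives the second inequality.

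*Construction of the layered code.* Consider real arrays $(e_{j,t})_{j,t\in[n]}$ that satisfy
$$0\le e_{j,t}\le\rho_t,\qquad\sum_te_{j,t}=u_j(0),\qquad\sum_t(t-1)e_{j,t}\le\gamma_j,$$
$$\eta(t):=\sum_{s>t}\Big(\sum_je_{j,s}-s\rho_s\Big)\ge0\qquad(0\le t\le n).$$
By (15)–(17), $e_{j,t}=u_j(t-1)-u_j(t)$ is such an array. Every such array has $\eta(0)=\eta(n)=0$. Choose one that minimizes $\sum_{j,t}t\,e_{j,t}$.

Suppose $\eta$ is positive on a maximal interval $\{t,\dots,t'-1\}$. Then $\sum_je_{j,t}<t\rho_t$ and $\sum_je_{j,t'}>t'\rho_{t'}$. In particular $\rho_t,\rho_{t'}>0$, and some $j$ has $e_{j,t}/\rho_t<e_{j,t'}/\rho_{t'}$. Moving a small amount from $e_{j,t'}$ to $e_{j,t}$ preserves all constraints and contradicts minimality.

Hence $\eta=0$, so $\sum_je_{j,t}=t\rho_t$ for all $t$. By (F), there is a layered code in which node $j$ devotes storage $e_{j,t}$ to groups of size $t$. It meets (14), and its file size is $\sum_t(t-1)\rho_t=\kappa_1=B$. $\blacksquare$

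### E. New Outer Bounds for the $(6,5,5)$ Case

For six identical nodes, $p_j=3$ in (9) gives $6\alpha+5\beta\ge2B$. This is the segment left open in [4] and first proved in [5]. The next two examples use unequal coefficients.

For two types with three nodes each, take $(A_1,A_2,g_{11},g_{22},g_{12})=(0,\frac13,1,\frac13,\frac23)$. The slack in (13) is $(r_1+r_2-2)(3r_1+r_2-3)/6$, which is nonnegative for all admissible $(r_1,r_2)$. Every code therefore satisfies
$$B\le\alpha_2+3\beta_{11}+\beta_{22}+6\min(\beta_{12},\beta_{21}).$$
Layered codes built from groups of compositions $(2,0)$, $(1,1)$, $(0,2)$ and $(0,3)$, spread evenly, attain equality.

Next, let every node store $2$, and let the download budgets be $(3,3,5,5,5,5)$. Averaging (2) over an ordering and its reverse gives at best $B\le49/6$. Theorem 2 with $(p_j)=(2,2,3,3,3,3)$ gives $B\le8$. The unit parity groups
$$\{1,2\},\quad\{1,3,4\},\quad\{2,5,6\},\quad\{3,4,5,6\}$$
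meet the budgets and store $8$, so the capacity is $8$.

## V. Conclusion

Delays in the conditional-copy argument extend the exact-repair converse for $k=d=n-1$ to node-dependent coefficients. The resulting bounds determine the capacity among all codes for two node types, for a total repair budget, and for balanced individual budgets. For unbalanced individual budgets, we have an exact answer only for linear codes. Whether nonlinear codes can do better there, within the gap allowed by Theorem 4, remains open.
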